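\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cN}{\mathcal N}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title{Internal Controllability across a Lipschitz Imperfect Interface:\\ the Sharp Loss is $3/2$ Derivatives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the wave equation in a Lipschitz domain with a Lipschitz inclusion, across whose boundary the solution has a jump proportional to the conormal derivative. The coefficient matrix is Lipschitz and satisfies the usual multiplier condition. Square integrable controls act near the illuminated part of the exterior boundary and on the inner side of the whole interface. We prove controllability with any loss of $s>3/2$ derivatives for inclusions of any shape, and with $s=3/2$ for inclusions that are star-shaped with respect to the centre of the multiplier. The bound on the control time does not depend on the interface or on its coefficient. The exponent cannot be lowered. In each dimension $n\ge2$, for the Laplacian and any constant interface coefficient, we construct a star-shaped Lipschitz inclusion for which every loss $s<3/2$ fails in every time, even if the whole inclusion is controlled. In particular, the observability inequality without loss stated by Monsurr\`o, Nandakumaran and Perugia does not hold for all star-shaped Lipschitz interfaces.
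\end{abstract}

\section{Introduction}

This paper determines how much regularity is needed to control waves in a two-component body whose interface is imperfect and only Lipschitz. The body $\Omega\subset\R^n$, $n\ge2$, consists of an inclusion $\Omega_2\Subset\Omega$ and a matrix $\Omega_1=\Omega\setminus\overline{\Omega}_2$. The exterior boundary is clamped. The flux is continuous across $\Gamma=\partial\Omega_2$ and equals $h$ times the jump of the displacement, as if the two materials were joined by springs of stiffness $h\ge h_0>0$.

Controllability is equivalent to an observability inequality for the uncontrolled system. Monsurr\`o, Nandakumaran and Perugia \cite{MNP} use two control regions: a neighbourhood $\omega_1$ of the part of $\partial\Omega$ illuminated from a point $x^0$, and a neighbourhood $\omega_2\subset\Omega_2$ of $\Gamma$. For a Lipschitz inclusion that is star-shaped with respect to $x^0$, and slowly varying coefficients, they state that the energy of a free solution satisfies
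\begin{equation}\label{MNP}
E(0)\le C\sum_{i=1}^2\int_0^T\!\!\int_{\omega_i}\big(|z_i'|^2+|z_i|^2\big)\,dx\,dt .
\end{equation}
Their bound on $T$ tends to infinity as $h_0\to0$. It is natural to ask whether the shape of the inclusion matters, whether the time must depend on $h_0$, and whether the whole interface must be controlled.

To answer these questions one has to allow a loss of derivatives. We say that the loss is $s$ if $L^2$ controls bring to rest every state with $s$ more derivatives than a state of finite energy (Definition \ref{def}). We assume that $\partial\Omega$ and the coefficient matrix are Lipschitz, that the multiplier condition \eqref{HA} holds, and that the control regions satisfy \eqref{Hw}. Our results are the following.
\begin{itemize}
\item Every loss $s>3/2$ suffices for every Lipschitz inclusion, and $s=3/2$ suffices if the inclusion is star-shaped with respect to $x^0$. The bound on the time is independent of $\Gamma$ and $h$ (Theorem \ref{obs}).
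\item For the Laplacian and each constant $h>0$, there is a Lipschitz inclusion, star-shaped with respect to a ball, for which no loss $s<3/2$ suffices in any time, even with $\omega_2=\Omega_2$. Inequality \eqref{MNP} fails for it. If the controls avoid a neighbourhood of one particular point of $\Gamma$, no finite loss suffices (Theorem \ref{counter}).
\end{itemize}
Thus the critical loss in the Lipschitz class is $3/2$, with or without star-shapedness. We do not treat the endpoint $s=3/2$ for inclusions of general shape.

The exponent has a simple origin. A wave of frequency $k$ and of unit size on $\Gamma$ produces in $\Omega_2$ a field of amplitude about $h/k$. If this field stays in a layer of width $1/k$, its $L^2$ norm is about $hk^{-3/2}$. The upper bound shows that nothing worse can happen. For the lower bound we must hold a beam of unit mass outside a star-shaped inclusion, while transmitting only such a layer. We add the beam to a stronger surface wave, and take a gradient line of the resulting field as the interface. The beam then stands between the two sides of a shallow notch.

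The paper is organized as follows. Section \ref{s2} gives the setting. Section \ref{s3} proves the observability inequality, and Section \ref{s4} constructs the interface that shows its optimality. Section \ref{s5} translates both results into controllability statements by the Hilbert Uniqueness Method (HUM).

The control of transmission problems by multipliers goes back to Lions \cite{Lions}. For perfect contact see \cite{Lag,Gag,Fil}, and for a recent multiplier approach to rough coefficients and interfaces see \cite{EIMO}. Boundary control with an imperfect interface is studied in \cite{MNP2}. For smooth problems without interface, observability is governed by rays \cite{BLR}. Rough coefficients can destroy it \cite{CZ} or cause a loss of derivatives \cite{FZ}. We know of no earlier sharp loss caused by the roughness of an imperfect interface.

Several of our tools are borrowed. The passage from a stationary estimate to observability follows \cite{BZ,Mil}, and the transposition argument at the endpoint follows \cite{LLT}. Our surface waves are Rayleigh--Bloch waves \cite{PE}. Choosing a field first and using its streamlines as boundaries is the inverse method of McIver \cite{McI}. That fine roughness increases an interface coefficient is known from homogenization \cite{DP}. Finally, we accumulate structures of decreasing size at a point, as in \cite{CZ}.

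\section{Statement of the problem}\label{s2}

Let $\Omega_2\Subset\Omega$ be bounded Lipschitz domains in $\R^n$, and let $n_i$ be the outward normal to $\Omega_i$. Let $A$ be a real symmetric Lipschitz matrix on $\overline\Omega$ with $A\ge\alpha I$, $\alpha>0$. Let $h\in L^\infty(\Gamma)$ with $h\ge h_0>0$. For open sets $\omega_i\subset\Omega_i$ we consider
\begin{equation}\label{sys}
\left\{\begin{array}{ll}
u_i''-\dv(A\nabla u_i)=\zeta_i\mathbf 1_{\omega_i}&\text{in }(0,T)\times\Omega_i,\ i=1,2,\\[2pt]
-A\nabla u_1\cdot n_1=A\nabla u_2\cdot n_2=h(u_1-u_2)&\text{on }(0,T)\times\Gamma,\\[2pt]
u_1=0&\text{on }(0,T)\times\partial\Omega,\\[2pt]
u(0)=U^0,\quad u'(0)=U^1.&
\end{array}\right.
\end{equation}
We write $\omega=\omega_1\cup\omega_2$ and identify $L^2(\Omega_1)\times L^2(\Omega_2)$ with $L^2(\Omega)$. Let $\cA$ be the self-adjoint operator associated with the form
\[
\mathfrak a(u,v)=\sum_{i=1}^2\int_{\Omega_i}A\nabla u_i\cdot\nabla\bar v_i+\int_\Gamma h(u_1-u_2)(\bar v_1-\bar v_2)
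\]
on $H_\Gamma=\{v\in H^1(\Omega_1)\times H^1(\Omega_2):v_1=0\text{ on }\partial\Omega\}$. It has compact resolvent. For $s\in\R$ let $\cH^s$ be the Hilbert space with norm $\|(1+\cA)^{s/2}v\|_{L^2}$, so that $\cH^1=H_\Gamma$.

A \emph{free solution} is a solution of $z''+\cA z=0$ with data $(z^0,z^1)\in\cH^1\times\cH^0$. Its energy $E=\frac12(\|z'\|_{L^2}^2+\mathfrak a(z,z))$ is constant.

\begin{definition}\label{def}
Let $s\ge0$. System \eqref{sys} is \emph{controllable with loss $s$} in time $T$ if for every $(U^0,U^1)\in\cH^{s+1}\times\cH^s$ there is $\zeta\in L^2((0,T)\times\omega)$ such that $u(T)=u'(T)=0$. It is \emph{observable with loss $s$} in time $T$ if all free solutions satisfy
\begin{equation}\label{Os}
\|z^0\|_{\cH^{-s}}+\|z^1\|_{\cH^{-s-1}}\le C\|z\|_{L^2((0,T)\times\omega)}.
\end{equation}
\end{definition}

Fix $x^0\in\R^n$. Set $m=x-x^0$, $R=\max_{\overline\Omega}|m|$ and $\partial\Omega(x^0)=\{x\in\partial\Omega:m\cdot n_1>0\}$. For the positive results we assume that, for some $\mu\in(0,1]$,
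\begin{equation}\label{HA}
2A-(m\cdot\nabla)A\ge2\mu A\quad\text{a.e. in }\Omega,
\end{equation}
and that
\begin{equation}\label{Hw}
\omega_i\supset\Omega_i\cap\mathcal O_i,\qquad\text{with open sets }\ \mathcal O_1\supset\overline{\partial\Omega(x^0)},\quad\mathcal O_2\supset\Gamma .
\end{equation}

\begin{remark}
Condition \eqref{HA} holds for constant $A$. With $M=\max\|\partial_la_{ij}\|_\infty$, it holds for some $\mu$ whenever $n^{3/2}RM<2\alpha$. For $n\le4$ this follows from the hypothesis $nRM<\alpha$ of \cite{MNP}.
\end{remark}

\section{The observability inequality}\label{s3}

We assume \eqref{HA} and \eqref{Hw}, and first study the stationary problem. For $k\in\R$ put
\[
\lambda=(1+k^2)^{1/2},\qquad P_k=-\dv(A\nabla\,\cdot)-k^2 .
\]
We write $\|\cdot\|_D$ for the norm of $L^2(D)$, omit $D$ when it is the whole domain of the function, and set
\[
\|v\|_{\rho,D}^2=\|\nabla v\|_D^2+\rho^2\|v\|_D^2 .
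\]
Constants denoted by $C_0$ depend only on $n,\alpha,\mu,R$. Other constants may depend on all the data, but not on $k$, on the functions, or on the parameters $r,\rho$ below. In the stationary estimates we may take all functions real.

We use the Rellich identity in the following form (\cite[Chapter 5]{Nec}, \cite[Theorem 4.24]{McL}; see also \cite[Section 4]{GPS}). Let $D\subset\Omega$ be Lipschitz, $v\in H^1(D)$, $P_kv\in L^2(D)$, and write $\partial_Av=A\nabla v\cdot n_D$. Then $v\in H^1(\partial D)$ if and only if $\partial_Av\in L^2(\partial D)$. In that case, for each smooth vector field $q$, and with $e=A\nabla v\cdot\nabla v-k^2v^2$,
\begin{equation}\label{rel}
\begin{split}
2\int_D(P_kv)\,q\cdot\nabla v={}&\int_D\Big(2\sum_j(A\nabla v\cdot\nabla q_j)\partial_jv-((q\cdot\nabla)A)\nabla v\cdot\nabla v-e\dv q\Big)\\
&+\int_{\partial D}\big((q\cdot n_D)\,e-2(q\cdot\nabla v)\,\partial_Av\big).
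\end{split}
\end{equation}

\begin{lemma}\label{mult}
{\rm(a)} Let $v\in H^1_0(\Omega_i)$ and $P_kv\in L^2$. If $m\cdot n_i\le0$ a.e. on $\partial\Omega_i\cap\supp v$, then
\[
\|v\|_{\lambda,\Omega_i}^2\le C_0\int_{\Omega_i}(P_kv)\,\mathcal Mv,\qquad\mathcal Mv=2m\cdot\nabla v+(n-\mu)v .
\]
{\rm(b)} Let $v\in H^1(\Omega_1)$ and $P_kv\in L^2$. If $v=0$ on $\Gamma$, then
\[
\|\partial_Av\|_\Gamma\le C(\|v\|_{\lambda,\Omega_1}+\|P_kv\|).
\]
If instead $\partial_Av\in L^2(\Gamma)$, then the tangential gradient satisfies
\[
\|\nabla_\Gamma v\|_\Gamma\le C(\lambda\|v\|_\Gamma+\|\partial_Av\|_\Gamma+\|v\|_{\lambda,\Omega_1}+\|P_kv\|).
\]
\end{lemma}

\begin{proof}
Where $v$ vanishes on the boundary, the boundary integrand in \eqref{rel} is $-(q\cdot n_D)A\nabla v\cdot\nabla v$. For (a) take $q=m$ and use $\int vP_kv=\int e$. By \eqref{HA},
\[
\int(P_kv)\mathcal Mv\ge\mu\int(A\nabla v\cdot\nabla v+k^2v^2),
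\]
and Poincar\'e's inequality concludes. For (b) take $q$ supported near $\Gamma$ with $q\cdot n_1\ge1$ a.e. on $\Gamma$. Cut $v$ off outside $\supp q$, and apply \eqref{rel} and Young's inequality.
\end{proof}

We may assume that $\overline{\mathcal O}_1$ does not meet $\overline\Omega_2$. Fix cutoffs $\chi_i\in C_c^\infty(\mathcal O_i;[0,1])$, with $\chi_1=1$ near $\overline{\partial\Omega(x^0)}$ and $\chi_2=1$ near $\Gamma$. Until the end of Proposition \ref{res}, let
\[
u\in D(\cA),\qquad F=(\cA-k^2)u,\qquad g=h(u_1-u_2)|_\Gamma,\qquad\cB=\|u_2\|_{\omega_2}+\lambda^{-2}\|F_2\|_{\omega_2}.
\]
For $\rho\ge\lambda$ put
\[
\cN_\rho=\|\chi_2\nabla u_2\|+\rho\|u_2\|_{\omega_2},\qquad
|u_1|_\rho=\inf\{\|\phi\|_{\rho,\Omega_2}:\phi\in H^1(\Omega_2),\ \phi=u_1\text{ on }\Gamma\}.
\]
The next lemma recovers the Cauchy data of $u_1$ from the observation in $\omega_2$. It is the source of the exponent $3/2$.

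\begin{lemma}\label{interface}
For every $\e>0$ there is $C_\e$ such that, for all $\rho\ge\lambda$,
\[
\|u_1\|_\Gamma+\|g\|_\Gamma+\cN_\rho\le\e\rho^{-1/2}|u_1|_\rho+C_\e\rho^{3/2}\cB .
\]
\end{lemma}

\begin{proof}
For $\phi\in H^1(\Omega_2)$, Green's formula gives
\begin{equation}\label{green}
\int_\Gamma g\phi=\int_{\Omega_2}\Big(A\nabla u_2\cdot\nabla(\chi_2^2\phi)-(k^2u_2+F_2)\chi_2^2\phi\Big).
\end{equation}
The multiplicative trace inequality for $\chi_2u_2$ gives $\|u_2\|_\Gamma^2\le C\cB\cN_\rho$. Taking $\phi=u_2$ in \eqref{green}, we find
\[
\cN_\rho^2\le C\rho^2\cB^2+C\big(\rho^{-1/2}\|g\|_\Gamma\big)(\rho\cB)^{1/2}\cN_\rho^{1/2}.
\]
By Young's inequality, for every $\delta\in(0,1)$,
\begin{equation}\label{Nb}
\cN_\rho\le\delta\rho^{-1/2}\|g\|_\Gamma+C_\delta\rho\cB .
\end{equation}
Taking functions $\phi$ with trace $u_1$ in \eqref{green}, we get $|\int_\Gamma gu_1|\le C(\cN_\rho+\rho\cB)|u_1|_\rho$. Since $g^2/h=gu_1-gu_2$, it follows that
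\[
\|g\|_\Gamma^2\le C(\cN_\rho+\rho\cB)|u_1|_\rho+C\cB\cN_\rho .
\]
Insert \eqref{Nb} and apply Young's inequality again. This gives
\[
\|g\|_\Gamma\le C\delta\rho^{-1/2}|u_1|_\rho+C_\delta\rho^{3/2}\cB ,
\]
with $C$ independent of $\delta$. The remaining terms are bounded by \eqref{Nb} and by $\|u_1\|_\Gamma\le h_0^{-1}\|g\|_\Gamma+C(\cB+\cN_\rho)$.
\end{proof}

We now estimate $u$ away from the interface. Put
\[
S_r=\{x\in\Omega_1:\operatorname{dist}(x,\Gamma)<r\},\qquad G(r)=\|u_1\|_{1/r,S_r}^2 .
\]
Fix $r_1\in(0,1)$ so small that $\overline{S}_{3r_1}$ meets neither $\partial\Omega$ nor $\overline{\mathcal O}_1$. For $r\le r_1$ let $\psi_r$ be a smooth function on $\Omega_1$ with values in $[0,1]$, equal to $0$ near $\Gamma$ and to $1$ outside $S_r$, with $|\nabla^j\psi_r|\le Cr^{-j}$ for $j=1,2$.

\begin{lemma}\label{bulk}
For $\rho\ge\lambda$ and $0<r\le r_1/\lambda$,
\begin{align}
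\|u_2\|_{\lambda,\Omega_2}&\le C_0\|F\|+C\cN_\rho,\label{b2}\\
\|u_1\|_{\lambda,\Omega_1}&\le C_0\|F\|+C\lambda\|u_1\|_{\omega_1}+C(G(r)/r)^{1/2}.\label{b1}
\end{align}
If $\Omega_2$ is star-shaped with respect to $x^0$, then also
\begin{equation}\label{bs}
\lambda\|u_1\|\le C_0\|F\|+C\lambda\|u_1\|_{\omega_1}+C\lambda\|u_1\|_\Gamma .
\end{equation}
\end{lemma}

\begin{proof}
For \eqref{b2}, apply Lemma \ref{mult}(a) to $(1-\chi)u_2$, where $\chi=1$ near $\Gamma$ and $\supp\chi\subset\{\chi_2=1\}$. The commutator and $\|\chi u_2\|_{\lambda,\Omega_2}$ are bounded by $C\cN_\rho$.

Let $\omega_1'=\Omega_1\cap\supp\chi_1$. If $v\in H^1(\Omega_1)$ vanishes on $\partial\Omega$ and $P_kv\in L^2$, Caccioppoli's inequality gives, for every $\e>0$,
\begin{equation}\label{cac}
\|v\|_{\lambda,\omega_1'}\le\e\|P_kv\|+C_\e\lambda\|v\|_{\omega_1}.
\end{equation}
Apply Lemma \ref{mult}(a) to $v=\psi_r(1-\chi_1)u_1$. The commutator with $\chi_1$ is controlled by \eqref{cac}. The commutator with $\psi_r$ is supported in $S_r$ and has norm at most $Cr^{-1}G(r)^{1/2}$, while $\|\mathcal Mv\|_{S_r}\le CG(r)^{1/2}$. Moreover
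\[
\|u_1-v\|_{\lambda,\Omega_1}\le C\|u_1\|_{\lambda,\omega_1'}+CG(r)^{1/2}.
\]
This proves \eqref{b1}.

In the star-shaped case $m\cdot n_1\le0$ a.e. on $\Gamma$. Let $v\in H_0^1(\Omega_1)$ with $P_kv\in L^2$. Lemma \ref{mult}(a) for $(1-\chi_1)v$, together with \eqref{cac}, gives
\[
\|v\|\le C_0\lambda^{-1}\|P_kv\|+C\|v\|_{\omega_1}.
\]
By the Hahn--Banach theorem there are $w\in L^2(\Omega_1)$ and $w_*\in L^2(\omega_1)$ such that, for all these $v$,
\[
\int_{\Omega_1}u_1v=\int_{\Omega_1}wP_kv+\int_{\omega_1}w_*v,\qquad\|w\|\le C_0\lambda^{-1}\|u_1\|,\quad\|w_*\|\le C\|u_1\| .
\]
The Dirichlet realization of $P_k$ is self-adjoint, so $w\in H^1_0(\Omega_1)$ and $P_kw=u_1-w_*\mathbf 1_{\omega_1}$. Testing with $w$ gives $\|w\|_{\lambda,\Omega_1}\le C\|u_1\|$. Lemma \ref{mult}(b) then gives $\|\partial_Aw\|_\Gamma\le C\|u_1\|$. Now \eqref{bs} follows from Green's formula
\[
\|u_1\|^2=\int_{\Omega_1}F_1w+\int_{\omega_1}w_*u_1-\int_\Gamma u_1\,\partial_Aw .\qedhere
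\]
\end{proof}

For a general inclusion, the sign condition on $\Gamma$ is replaced by the following estimate below the scale of the wavelength.

\begin{lemma}\label{strip}
For every $\e>0$ there is $C_\e$ such that, for $0<r\le r_1/\lambda$,
\[
G(r)\le\e G(3r)+C_\e\big(r^{-1}\|u_1\|_\Gamma^2+r\|g\|_\Gamma^2+r^2\|F\|^2\big).
\]
\end{lemma}

\begin{proof}
Take a maximal $r$-separated subset of $\Gamma$. The balls of radius $2r$ about its points cover $S_r$, and those of radius $3r$ have bounded overlap. It therefore suffices to prove a local estimate, which we rescale to the unit scale. Let $D$ and $\Sigma$ be the parts of the rescaled $\Omega_1$ and $\Gamma$ inside $B_3=B(0,3)$, and let $P$ be the rescaled operator, whose frequency is at most $1$. We claim that, uniformly in the centre, $r$ and $k$,
\[
\|v\|_{H^1(D\cap B_2)}^2\le\e\|v\|_{H^1(D)}^2+C_\e\big(\|v\|_\Sigma^2+\|\partial_Av\|_\Sigma^2+\|Pv\|_D^2\big).
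\]

Otherwise there is a sequence with $\|v_j\|_{H^1(D_j)}=1$ and $\|v_j\|^2_{H^1(D_j\cap B_2)}\ge\e$, for which the last three terms tend to $0$. The areas of the $\Sigma_j$ are bounded. Extend $v_j$ by zero to a function $V_j$ on $B_3$. Then
\[
\nabla V_j=\mathbf 1_{D_j}\nabla v_j-v_jn_{D_j}\,d\sigma|_{\Sigma_j},
\]
and similarly for $V_j^2$. Thus $V_j$ and $V_j^2$ are bounded in $BV(B_3)$. So $V_j$ is precompact in $L^1$ and bounded in $L^{2n/(n-1)}$, and a subsequence converges in $L^2(B_3)$ to some $V$. The surface measures in $\nabla V_j$ tend to zero, so $\mathbf 1_{D_j}\nabla v_j\rightharpoonup\nabla V$ in $L^2$.

Along a further subsequence the frequencies converge, and the coefficients converge uniformly to a Lipschitz elliptic matrix. Since the conormal derivatives tend to zero, $V\in H^1(B_3)$ solves the homogeneous limit equation in all of $B_3$. As $\Gamma$ is Lipschitz, $B_3\setminus D_j$ contains a ball of fixed radius. Hence $V$ vanishes on a ball. Solutions of such equations with Lipschitz principal coefficients have the unique continuation property \cite{AKS}, so $V=0$.

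Finally, test the equation for $v_j$ with $\phi^2v_j$, where $\phi\in C_c^\infty(B_3)$ equals $1$ on $B_2$. This gives $\|v_j\|_{H^1(D_j\cap B_2)}\to0$, a contradiction.
\end{proof}

\begin{proposition}\label{res}
Let $s>3/2$, or let $s=3/2$ and let $\Omega_2$ be star-shaped with respect to $x^0$. Then, for all $k\in\R$,
\begin{equation}\label{resest}
\lambda\|u\|\le C_0\|F\|+C\lambda\|u_1\|_{\omega_1}+C\lambda^{s+1}\big(\|u_2\|_{\omega_2}+\lambda^{-2}\|F_2\|_{\omega_2}\big).
\end{equation}
\end{proposition}

\begin{proof}
\emph{The case $s>3/2$.} Define $\gamma>0$ by $\frac52(1+\gamma)=s+1$, and fix $p\ge3$ with $\gamma(p-1)\ge1$. For a constant $\Lambda\ge3$ to be chosen, let $J$ be the least integer with $3^J\ge\Lambda\lambda^\gamma$. Put
\[
r=3^{-J}r_1/\lambda,\qquad\rho=1/r,\qquad\mathcal G=(G(r)/r)^{1/2}.
\]
Apply Lemma \ref{strip} with $\e=3^{-p}$ at the radii $r,3r,\dots,3^{J-1}r$. The data terms grow by a factor at most $9$ at each step, so their series converges. Since $G(r_1/\lambda)\le r_1^{-2}\|u_1\|^2_{\lambda,\Omega_1}$, $\lambda3^{J(1-p)}\le\Lambda^{-2}$ and $r\le\Lambda^{-1}$, we get
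\begin{equation}\label{G1}
\mathcal G\le C\big(\Lambda^{-1}\|u_1\|_{\lambda,\Omega_1}+\Lambda^{-1/2}\|F\|+\rho\|u_1\|_\Gamma+\|g\|_\Gamma\big),
\end{equation}
with $C$ independent of $\Lambda$.

Stein's extension operator for $\Omega_1$ is bounded on both $L^2$ and $H^1$ \cite[Chapter VI]{Stein}. Applied to $(1-\psi_r)u_1$, it gives $\rho^{1/2}|u_1|_\rho\le C\mathcal G$. By Lemma \ref{interface},
\[
\rho\big(\|u_1\|_\Gamma+\|g\|_\Gamma+\cN_\rho\big)\le C\e\mathcal G+C_\e\rho^{5/2}\cB .
\]
Fix $\e$ small and combine this with \eqref{G1}:
\[
\mathcal G+\cN_\rho\le C\big(\Lambda^{-1}\|u_1\|_{\lambda,\Omega_1}+\Lambda^{-1/2}\|F\|+\rho^{5/2}\cB\big).
\]
Insert this in \eqref{b2} and \eqref{b1}. Fix $\Lambda$ so large that the first term is absorbed and the second contributes at most $\|F\|$. As $\rho\le3\Lambda r_1^{-1}\lambda^{1+\gamma}$, we obtain \eqref{resest}.

\emph{The case $s=3/2$.} In a chart where $\Omega_2=\{x_n<f(x')\}$, a boundary function $\phi(x')$ can be extended by $\phi(x')e^{\lambda(x_n-f(x'))}$. With a partition of unity this gives
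\[
\lambda^{1/2}|u_1|_\lambda\le C(\|\nabla_\Gamma u_1\|_\Gamma+\lambda\|u_1\|_\Gamma).
\]
The identity $\mathfrak a(u,u)=k^2\|u\|^2+\int Fu$ gives $\|u_1\|_{\lambda,\Omega_1}\le C(\lambda\|u\|+\|F\|)$. By Lemma \ref{mult}(b),
\[
\lambda^{1/2}|u_1|_\lambda\le C\big(\lambda\|u_1\|_\Gamma+\|g\|_\Gamma+\lambda\|u\|+\|F\|\big).
\]
Lemma \ref{interface} with $\rho=\lambda$ now shows, after absorbing the boundary terms, that for every $\e>0$
\[
\lambda\|u_1\|_\Gamma+\cN_\lambda\le\e(\lambda\|u\|+\|F\|)+C_\e\lambda^{5/2}\cB .
\]
Insert this in \eqref{bs} and \eqref{b2}, and take $\e$ small.
\end{proof}

\begin{theorem}[observability inequality]\label{obs}
Assume \eqref{HA} and \eqref{Hw}. There is $T_0$, depending only on $n,\alpha,\mu,R$, such that \eqref{Os} holds for all $T>T_0$ and $s>3/2$. If $\Omega_2$ is star-shaped with respect to $x^0$, it also holds for $s=3/2$.
\end{theorem}

\begin{proof}
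We may assume that $s\le2$ and $T\ge1$. By density we may take $z=\sum y_j(t)e_j$ to be a finite sum, where the $e_j$ are orthonormal eigenfunctions of $\cA$ with eigenvalues $\tau_j^2$. Fix $0\ne\psi\in C_c^\infty(0,1)$, and write $\phi_T=\phi(\cdot/T)$ for any function $\phi$.

Let $y''+\tau^2y=0$ with $\tau\ge0$, and let $\langle\tau\rangle=(1+\tau^2)^{1/2}$. The three quantities
\[
\|y\|_{L^2(0,1)},\qquad\|\psi y\|_{L^2},\qquad|y(0)|+\langle\tau\rangle^{-1}|y'(0)|
\]
are equivalent, uniformly in $\tau$. This follows from compactness for bounded $\tau$, and from the Riemann--Lebesgue lemma for large $\tau$. Rescaling gives
\[
\|y\|_{L^2(0,T)}\le C_1\|\psi_Ty\|_{L^2},\qquad\|\psi_Ty\|_{H^1}\le C_1\langle\tau\rangle\|y\|_{L^2(0,T)},
\]
where $C_1$ denotes constants that depend only on $\psi$. For $\phi\in\{\psi',\psi''\}$, the equation for $y$ also gives $\|\phi_Ty\|_{H^{-2}}\le C_1\langle\tau\rangle^{-2}\|y\|_{L^2(0,T)}$. We interpolate and sum over $j$. With $Q^2=\sum\langle\tau_j\rangle^{-2s}\|y_j\|^2_{L^2(0,T)}$, this yields
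\begin{equation}\label{Q}
Q\le C_1\|\psi_Tz\|_{H^{-s}(\R;L^2)},\qquad\|\phi_Tz\|_{H^{-s}(\R;L^2)}\le C_1Q .
\end{equation}
The left side of \eqref{Os} is also at most $C_1Q$.

The function $v=\psi_Tz$ solves
\[
v''+\cA v=F:=2T^{-1}\big((\psi')_Tz\big)'-T^{-2}(\psi'')_Tz .
\]
Apply \eqref{resest} to its Fourier transform in time, multiply by $\lambda^{-s-1}$, and take the $L^2$ norm in $k$:
\[
\|v\|_{H^{-s}(\R;L^2)}\le C_0\|F\|_{H^{-s-1}(\R;L^2)}+C\|v\|_{L^2(\R\times\omega)}+C\|F\|_{H^{-2}(\R;L^2(\omega_2))}.
\]
By \eqref{Q}, $Q\le C_0C_1T^{-1}Q+C\|z\|_{L^2((0,T)\times\omega)}$. The theorem follows with $T_0=\max(1,C_0C_1)$.
\end{proof}

\section{Optimality of the loss}\label{s4}

In this section $A=I$ and $h>0$ is constant. We first work in the plane. On a graph, $\nu$ denotes the upward unit normal. With $\Omega_1$ above and $\Omega_2$ below, the interface conditions read
\[
\partial_\nu u_1=\partial_\nu u_2=h(u_1-u_2).
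\]
They say that $\Gamma$ is tangent to $\nabla(u_1-u_2)$, and they prescribe the ratio $\partial_\nu u_2/(u_1-u_2)$. We look for two fields for which such a curve exists and survives small perturbations.

Set $\kappa=(8/99)^{1/2}$ and $\sigma=(91/99)^{1/2}$, so that $1-\kappa^2=9-100\kappa^2=\sigma^2$. The function
\[
U(X,Y)=e^{-\kappa Y}\cos X-\tfrac1{10}e^{-10\kappa Y}\cos3X
\]
solves $(\Delta+\sigma^2)U=0$ and decays upwards.

\begin{lemma}\label{cell}
There are a real linear combination $V$ of
\[
e^{\kappa Y}\cos X,\qquad e^{\kappa Y}\sin X,\qquad e^{10\kappa Y}\sin3X,
\]
a closed disc $\mathbb D$ of radius less than $1$ centred at $0$, and constants $H,L_0,\Theta\ge1$ and $\e_0>0$ with the following property. Let $\tilde U,\tilde V$ be real functions within $\e_0$ of $U,V$ in $C^3(\mathcal Q)$, where $\mathcal Q=[-1,\pi+1]\times[-H,H]$. Then $\tilde U$ has exactly one critical point in each of the discs $\mathbb D$ and $\mathbb D+(\pi,0)$. These points are joined by a graph $Y=\phi(X)$ in $\mathcal Q$, with $|\phi'|\le L_0$, on which
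\[
\partial_\nu\tilde U=0,\qquad\partial_\nu\tilde V=\theta\,\tilde U,\qquad1\le\theta\le\Theta\quad\text{a.e.}
\]
\end{lemma}

\begin{proof}
Put $V_0=e^{\kappa Y}\cos X$. Both $U$ and $V_0$ change sign under $X\mapsto\pi-X$. At the origin $\nabla U=0$ and $\nabla^2U=\operatorname{diag}(-1/10,-8/11)$. Choose $\mathbb D$ so small that, on $\mathbb D$,
\begin{equation}\label{disc}
\nabla^2U<0,\qquad U_{YY}<U_{XX},\qquad U>0,\qquad\partial_YV_0>|\partial_XV_0| .
\end{equation}
Then $\nabla U$ points strictly inwards on $\partial\mathbb D$. All these conditions persist under small $C^2$ perturbations.

\emph{The middle arc.} With $q=e^{-9\kappa Y}$, direct computation gives
\begin{align*}
U&=e^{-\kappa Y}\cos X\,\big(1-\tfrac1{10}q+\tfrac25q\sin^2X\big),\\
U_X&=-e^{-\kappa Y}\sin X\,\big(1-\tfrac9{10}q+\tfrac65q\sin^2X\big),\\
U_Y&=-\kappa e^{-\kappa Y}\cos X\,\big(1-q+4q\sin^2X\big).
\end{align*}
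For $Y\ge0$ and $0<X<\pi$ the three brackets are positive. Thus $U_X<0$ there, and
\[
\Pi:=U_Y/U_X=\kappa\,\Phi\cot X,
\]
with $\Phi$ positive and bounded. Since $\Pi(X,0)\to0$ as $X\to0$, we can fix $X_0>0$ with $(X_0,0)$ interior to $\mathbb D$ and $0<\Pi(X_0,0)<1$.

The solution of $\phi_0'=\Pi(X,\phi_0)$, $\phi_0(X_0)=0$, increases up to $X=\pi/2$ and is symmetric about that point. So it exists and is nonnegative on $I=[X_0,\pi-X_0]$. Put $Y_*=\phi_0(\pi/2)$ and $H=Y_*+2$.

Near this arc define $W[v]=v_Y-\Pi v_X$. On the arc it equals $(1+\phi_0'^2)^{1/2}\partial_\nu v$. We have
\[
W[V_0]=\kappa e^{\kappa Y}(1+\Phi)\cos X .
\]
Let
\[
V_1=e^{\kappa(Y-Y_*)}\sin X+\tfrac1{10}e^{10\kappa(Y-Y_*)}\sin3X .
\]
On the line $X=\pi/2$ we have $W[V_1]=\kappa(e^{\kappa(Y-Y_*)}-e^{10\kappa(Y-Y_*)})$, which has a simple zero at $Y_*$. In particular $W[V_1]=O(|\cos X|)$ on the arc.

Fix $\delta>0$ small and put $V=V_0+\delta V_1$. On the arc, both $U$ and $W[V]$ are then $\cos X$ times a positive continuous function. The last condition in \eqref{disc} holds for $V$ on $\mathbb D$, and for $-V$ on $\mathbb D+(\pi,0)$. The map $(U,W[V])$ vanishes at $(\pi/2,Y_*)$, and its Jacobian there is $-9\kappa^2\delta\,U_X\ne0$.

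Now let $\tilde\Pi=\tilde U_Y/\tilde U_X$ and $\tilde W=\tilde V_Y-\tilde\Pi\tilde V_X$. For small $\e_0$, the inverse function theorem gives a common zero of $\tilde U$ and $\tilde W$ close to $(\pi/2,Y_*)$. Let $\phi$ be the solution of $\phi'=\tilde\Pi(X,\phi)$ through that point. It is $C^1$-close to $\phi_0$ on $I$, and $\partial_\nu\tilde U=0$ on its graph. The restrictions of $\tilde U$ and $\tilde W$ to the graph are $C^1$-close to the unperturbed ones, and they have a common simple zero. Hence their ratio lies between two fixed positive constants.

\emph{The end arcs.} By strict concavity and the inward pointing gradient, $\tilde U$ has exactly one critical point in $\mathbb D$. The trajectory of $\nabla\tilde U$ from $(X_0,\phi(X_0))$ stays in $\mathbb D$ and converges to that point. Its velocity $v$ satisfies $\dot v=\nabla^2\tilde U\,v$, so it never vanishes. Initially $v_1<0$ and $|v_2|<|v_1|$. At any time when $v_1^2=v_2^2$ we would have
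\[
\frac d{dt}(v_1^2-v_2^2)=2(\tilde U_{XX}-\tilde U_{YY})v_1^2>0 .
\]
So both initial inequalities persist. The trajectory therefore continues the graph to the left, with slope at most $1$ in modulus. On it $\partial_\nu\tilde U=0$, and by \eqref{disc} both $\tilde U$ and $\partial_\nu\tilde V$ lie between fixed positive constants. The right end is treated in the same way, with $-\tilde U$ and $-\tilde V$.

We have obtained the claim with $\theta$ between two positive constants. Multiplying $V$ by a large constant makes $\theta\ge1$.
\end{proof}

Fix $\beta>0$ with $\tan\beta=1/(2L_0)$, and put
\[
f_0(x)=|x|\tan\beta,\qquad\mathcal R_\ell=\{(x,y):\ell\sin\beta<|(x,y)|<4\ell\}.
\]
We next place a beam in the notch $y>f_0(x)$, at distance about $\ell$ from its vertex.

\begin{proposition}\label{block}
There is an absolute constant $L$ with the following property. Given $h,\ell>0$ and $M\in\mathbb N$, there is $C$ such that, for all large $k$, one can find an $L$-Lipschitz function $f$ and real functions $u_1,u_2\in C_c^\infty(\mathcal R_\ell)$ satisfying {\rm(a)--(c)} below. Here $D_1=\{y>f(x)\}$ and $D_2=\{y<f(x)\}$.
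\begin{enumerate}
\item[\rm(a)] $f=f_0$ outside $\{\ell/2<|x|<3\ell\}$, and the region between the two graphs lies in $\mathcal R_\ell$.
\item[\rm(b)] $\|u_1\|_{D_1}\ge1/C$, \ $\|u_1\|_{k,D_1}\le Ck$, \ and \ $\|u_2\|_{k,D_2}\le Ck^{-1/2}$.
\item[\rm(c)] $\|(\Delta+k^2)u_i\|_{D_i}+\|r_i\|_{H^{-1/2}(\R)}\le Ck^{-M}$ for $i=1,2$, where
\[
r_i(x)=(1+f'^2)^{1/2}\big(\partial_\nu u_i-h(u_1-u_2)\big)(x,f(x)).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Write $k=\sigma N$. Constants may depend on $h,\ell,M$, unless they are called absolute.

\emph{Step 1: the fields.} Let $\tau\in\mathbb C^2$ satisfy $\tau_1^2+\tau_2^2=-\sigma^2$ and $\tau_2\ne0$. Define polynomials by $p_{-1}=0$, $p_0=1$ and
\[
p_l''+2\tau_2p_l'=-2\tau_1p_{l-1}-p_{l-2},\qquad p_l(0)=0\qquad(l\ge1).
\]
For $a\in C_c^\infty(\R)$ and $J=2M+2$, put
\[
w_{\tau,a}(\xi,\eta)=e^{N(\tau_1\xi+\tau_2\eta)}\sum_{l=0}^JN^{-l}a^{(l)}(\xi)\,p_l(N\eta).
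\]
The recursion gives
\begin{equation}\label{wkb}
(\Delta+k^2)w_{\tau,a}=e^{N(\tau_1\xi+\tau_2\eta)}\Big(N^{1-J}a^{(J+1)}(2\tau_1p_J+p_{J-1})+N^{-J}a^{(J+2)}p_J\Big),
\end{equation}
where the polynomials are evaluated at $N\eta$.

Use coordinates adapted to the right side of the notch:
\[
(x,y)=\xi(\cos\beta,\sin\beta)+\eta(-\sin\beta,\cos\beta).
\]
Let $d(\xi)=(\xi-\ell)(3\ell-\xi)$, and take $a=e^{-1/d}$ on $(\ell,3\ell)$ and $a=0$ elsewhere. The functions $U$ and $V$ are real parts of combinations of exponentials $e^{\tau_1X+\tau_2Y}$, with $\tau=(i,\mp\kappa)$ and $\tau=(3i,\mp10\kappa)$. Replace each exponential by $w_{\tau,a}$. Then multiply by a fixed cutoff in $\eta$, equal to $1$ near $0$, so that the supports lie in $\mathcal R_\ell\cap\{x>0\}$. Call the resulting functions $\mathcal U$ and $\mathcal V$.

On $\{\eta\ge-(H+1)/N\}$, exponential decay and \eqref{wkb} give
\begin{equation}\label{layer}
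\|\nabla\mathcal U\|+k\|\mathcal U\|\le Ck^{1/2},\qquad\|(\Delta+k^2)\mathcal U\|\le Ck^{-M}.
\end{equation}
The same bounds hold for $\mathcal V$ on $\{\eta\le(H+1)/N\}$.

For the beam take a real function $0\ne b\in C_c^\infty(\frac32\ell\sin\beta,\frac52\ell\sin\beta)$, and set
\[
\mathcal W(x,y)=\chi(x)\operatorname{Re}w_{(0,i\sigma),b}(y,x).
\]
Here $\chi\in C_c^\infty(-\frac72\ell,\frac72\ell)$ equals $1$ on $[-3\ell,3\ell]$. For this $\tau$, the polynomial $p_l$ vanishes for odd $l$ and has degree $l/2$ for even $l$. Hence the derivatives of $\mathcal W$ of order $j$ are $O(k^j)$, and for $|x|\le3\ell$
\begin{equation}\label{beam}
\mathcal W=b(y)\cos kx+O(k^{-1}),\qquad(\Delta+k^2)\mathcal W=O(k^{-M}).
\end{equation}

Writing $w^{\rm ev}(x,y)=w(x,y)+w(-x,y)$, define
\[
u_1=\mathcal U^{\rm ev}+\e\,\mathcal W^{\rm ev},\qquad u_2=\frac hN\,\mathcal V^{\rm ev},
\]
where $\e>0$ will be small and independent of $k$. Both functions belong to $C_c^\infty(\mathcal R_\ell)$.

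\emph{Step 2: an interface with a variable coefficient.} Let $\xi_j=j\pi/N$, and consider the consecutive integers $j$ for which $d(\xi_j)\ge N^{-1/4}$. For $(X,Y)\in\mathcal Q$ set, in the coordinates $(\xi,\eta)$,
\[
\tilde U_j=\frac{(-1)^j}{a(\xi_j)}\,(u_1-u_2)\Big(\xi_j+\frac XN,\frac YN\Big),\qquad
\tilde V_j=\frac{(-1)^j}{a(\xi_j)}\,\frac Nh\,u_2\Big(\xi_j+\frac XN,\frac YN\Big).
\]
We have $|a^{(l)}|\le C_l\,a\,d^{-2l}$. On each of these cells it follows that
\[
a=a(\xi_j)\big(1+O(N^{-1/2})\big),\qquad N^{-l}a^{(l)}=O(N^{-l/2})\,a(\xi_j).
\]
For large $N$, the beam meets only cells with $\frac32\ell<\xi_j<\frac52\ell$, where $a(\xi_j)$ is bounded below. Therefore, uniformly in $j$,
\[
\|\tilde U_j-U\|_{C^3(\mathcal Q)}+\|\tilde V_j-V\|_{C^3(\mathcal Q)}\le C(N^{-1/2}+\e).
\]
Fix $\e$ so that Lemma \ref{cell} applies to all the cells for large $N$.

The arcs obtained in neighbouring cells have a common endpoint, since it is the unique critical point of $u_1-u_2$ in the same disc. Together they form a graph $\eta=\varphi(\xi)$ over an interval, with $|\varphi|\le H/N$ and $|\varphi'|\le L_0$. On this graph
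\begin{equation}\label{var}
\partial_\nu u_1=\partial_\nu u_2=h\theta\,(u_1-u_2),\qquad1\le\theta\le\Theta .
\end{equation}
Join the two ends to $\eta=0$ by segments of slope $\pm1$, continue by $\varphi=0$, and put $\theta=1$ on these added parts. There the beam vanishes, and either $a=0$ or $d\le2N^{-1/4}$. So all terms in \eqref{var} are $O(N^{-\infty})$ on the added parts.

Since $L_0\tan\beta=1/2$, this curve and its mirror image form a graph $y=f_*(x)$ with $|f_*'|\le2L_0+1$. For large $k$ it satisfies (a). It also satisfies (b) and the volume estimate in (c), by \eqref{layer} and \eqref{beam}; note that $|x|<3\ell$ on the part of the beam above the graph. The same is true for any graph that is uniformly close enough to $f_*$ and differs from it only over the two intervals covered by the arcs.

\emph{Step 3: a constant coefficient.} Keep $k$ fixed. Regard $\theta$ as a function of $x$, and put
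\[
S=\big(\theta^2(1+f_*'^2)-1\big)^{1/2}\ge|f_*'| .
\]
Divide the two intervals covered by the arcs into subintervals of length at most $\delta$. On each subinterval let $f_\delta'=S$ on an initial part and $f_\delta'=-S$ on the rest. By the intermediate value theorem, the switching point can be chosen so that $f_\delta=f_*$ at both endpoints. Elsewhere let $f_\delta=f_*$. Then
\[
(1+f_\delta'^2)^{1/2}=\theta\,(1+f_*'^2)^{1/2}\le L:=\Theta(2L_0+2)\quad\text{a.e.}
\]
As $\delta\to0$, we have $f_\delta\to f_*$ uniformly and $f_\delta'\rightharpoonup f_*'$ weakly-$*$ in $L^\infty$. The residuals for $f_\delta$ are
\[
r_{i,\delta}=\Big(\partial_yu_i-f_\delta'\,\partial_xu_i-h\theta(1+f_*'^2)^{1/2}(u_1-u_2)\Big)(x,f_\delta(x)).
\]
They converge weakly in $L^2$ to
\[
(1+f_*'^2)^{1/2}\big(\partial_\nu u_i-h\theta(u_1-u_2)\big)(x,f_*(x)),
\]
which is $O(k^{-\infty})$ by Step 2. Their supports lie in a fixed interval, so the convergence is strong in $H^{-1/2}(\R)$. Take $f=f_\delta$ with $\delta$ small enough.
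\end{proof}

\begin{theorem}[optimality]\label{counter}
Let $n\ge2$, $A=I$, and let $h>0$ be a constant. There are a bounded Lipschitz domain $\Omega_2\subset\R^n$, star-shaped with respect to a ball, and a point $x^*\in\Gamma$ with the following properties. Let $\Omega\Supset\Omega_2$ be any bounded Lipschitz domain, $B$ any ball centred at $x^*$, and $T>0$.
\begin{enumerate}
\item[\rm(i)] If $\omega_1=\Omega_1\setminus\overline B$ and $\omega_2=\Omega_2$, then \eqref{Os} fails for every $s\in[0,3/2)$. Moreover, there are free solutions with $E(0)=1$ whose norms in $H^1((0,T)\times\omega_i)$, $i=1,2$, tend to $0$.
\item[\rm(ii)] If $\omega_i=\Omega_i\setminus\overline B$ for $i=1,2$, then \eqref{Os} fails for every $s\ge0$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{The inclusion.} Let $\ell_1=1/(12L)$ and $\ell_{j+1}=\frac14\ell_j\sin\beta$, so that the annuli $\mathcal R_{\ell_j}$ are disjoint. For $j\ge1$ apply Proposition \ref{block} with $\ell=\ell_j$, $M=j+2$ and a frequency $k_j\ge j$ to be chosen. Denote the results by $f_j$ and $u^j=(u^j_1,u^j_2)$. The function
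\[
f=f_0+\sum_{j\ge1}(f_j-f_0)
\]
is $L$-Lipschitz. Inside $\mathcal R_{\ell_j}$, the two sides of its graph coincide with those of the graph of $f_j$. With $\bar x\in\R^{n-2}$, set
\[
\Omega_2=\{(x,y):|x|<1,\ -2<y<f(x)\}\times(-1,1)^{n-2},\qquad x^*=0,\qquad x^0=(0,-1,0).
\]
On the upper face, $(1+f'^2)^{1/2}\,m\cdot n_2=1+f-xf'$. This equals $1$ for $|x|>3\ell_1$, and it is at least $1-2L|x|\ge1/2$ otherwise. On the other faces $m\cdot n_2=1$. Thus $\Omega_2$ is a Lipschitz domain, star-shaped with respect to a ball centred at $x^0$.

\emph{Approximate solutions.} If $n=2$, let $\Psi=e^{ik_jt}$. If $n\ge3$, take $0\ne\Psi_0\in C_c^\infty(\{|\bar x|<\ell_j\})$ and define
\[
2i\,\partial_t\Psi_{l+1}=-(\partial_t^2-\Delta_{\bar x})\Psi_l,\qquad\Psi_{l+1}|_{t=0}=0,\qquad\Psi=e^{ik_jt}\sum_{l=0}^Mk_j^{-l}\Psi_l .
\]
Then $\Psi$ is supported in $|\bar x|<\ell_j$, and
\[
(\partial_t^2-\Delta_{\bar x}+k_j^2)\Psi=k_j^{-M}e^{ik_jt}(\partial_t^2-\Delta_{\bar x})\Psi_M .
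\]
Put $Z^j=u^j(x,y)\Psi(t,\bar x)$. Its support shrinks to $x^*$, so for large $j$ it lies in $B\cap\Omega$.

By Green's formula, the residual $\mathcal E^j=(Z^j)''+\cA Z^j$ acts on $v\in H_\Gamma$ by
\[
\langle\mathcal E^j,v\rangle=\sum_{i=1}^2\int_{\Omega_i}(\partial_t^2-\Delta)Z^j_i\,\bar v_i+\sum_{i=1}^2(-1)^i\int\Psi\,r_i(x)\,\bar v_i(x,f(x),\bar x)\,dx\,d\bar x .
\]
Near $x^*$, the planar trace maps $v_i\mapsto v_i(x,f(x))$ are bounded from $H^1$ to $H^{1/2}$. A time derivative costs at most a factor of order $k_j$. Hence Proposition \ref{block}(c) gives
\[
\|\mathcal E^j\|_{C^1([0,j];\cH^{-1})}\le CC_jk_j^{-j-1}.
\]
Similarly, Proposition \ref{block}(b) gives, for $0\le t\le j$ and $k_j$ large,
\begin{gather*}
\|Z^j(0)\|\ge C_j^{-1},\qquad\|(Z^j)'(0)\|\ge C_j^{-1}k_j,\qquad\|Z^j(0)\|_{\cH^1}\le CC_jk_j,\\
k_j\|Z^j_2(t)\|+\|\nabla_{t,x,y,\bar x}Z_2^j(t)\|\le C_jk_j^{-1/2}.
\end{gather*}
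Here $C$ is independent of $j$, while $C_j$ is independent of $\Omega$ and of all the frequencies. We now fix $k_j$ so large that $C_j\le\log k_j$.

\emph{Exact solutions.} Let $z^j$ be the free solution with the same initial data as $Z^j$. One integration by parts in Duhamel's formula gives, for large $j$,
\[
\sup_{0\le t\le T}\big(\|z^j-Z^j\|_{\cH^1}+\|(z^j-Z^j)'\|\big)\le C_T\|\mathcal E^j\|_{C^1([0,T];\cH^{-1})}\le C_Tk_j^{-j}.
\]
By interpolation, for $s\ge0$,
\[
\|z^j(0)\|_{\cH^{-s}}\ge\frac{\|z^j(0)\|^{1+s}}{\|z^j(0)\|_{\cH^1}^{s}}\ge c\,k_j^{-s}(\log k_j)^{-1-2s}.
\]
The right side of \eqref{Os} is $O(k_j^{-3/2}\log k_j)$ in case (i) and $O(k_j^{-j})$ in case (ii). This proves both statements about \eqref{Os}.

Finally, in case (i) the norms of $z^j$ in $H^1((0,T)\times\omega_i)$ are $O(k_j^{-1/2}\log k_j)$, while its energy tends to infinity. Normalizing the energy completes the proof.
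\end{proof}

\begin{remark}
For small $B$, the configuration in (i) satisfies \eqref{HA} and \eqref{Hw}. It also satisfies the hypotheses of \cite{MNP}, whose condition on the derivatives of $A$ is void for $A=I$. So \eqref{MNP}, which is Lemma 3.9 in the arXiv version of \cite{MNP}, is false in the stated generality. The gap is in Lemma 3.7 there. The multiplier used in that lemma must be Lipschitz in $\Omega$ and equal to $m$ on $\Gamma$. It therefore produces volume integrals on the $\Omega_1$ side of $\Gamma$ as well, and these are not observed.
\end{remark}

\section{HUM and the sharp controllability result}\label{s5}

We conclude with the control statements that correspond to Theorems \ref{obs} and \ref{counter}.

\begin{theorem}\label{main}
Let $\Omega$, $\Omega_2$, $A$ and $h$ be as in Section \ref{s2}.
\begin{enumerate}
\item[\rm(i)] Assume \eqref{HA} and \eqref{Hw}, and let $T>T_0(n,\alpha,\mu,R)$. Then \eqref{sys} is controllable with every loss $s>3/2$. It is controllable with loss $3/2$ if $\Omega_2$ is star-shaped with respect to $x^0$.
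\item[\rm(ii)] Let $A=I$, let $h>0$ be constant, and let $\Omega_2$ be the inclusion of Theorem \ref{counter}. If $x^*\notin\overline\omega_1$, then \eqref{sys} is not controllable with any loss $s<3/2$ in any time. If $x^*\notin\overline\omega$, it is not controllable with any finite loss in any time.
\end{enumerate}
In particular, suppose that this inclusion is used with control regions satisfying \eqref{Hw} and $x^*\notin\overline\omega_1$. Then, for $T>T_0$, the system is controllable with loss $s$ if and only if $s\ge3/2$.
\end{theorem}

\begin{proof}
It suffices to show that the two notions in Definition \ref{def} are equivalent. We follow \cite{Lions}. Pairing \eqref{sys} with a free solution shows that $\zeta$ brings $(U^0,U^1)$ to rest if and only if
\begin{equation}\label{hum}
\int_0^T\!\!\int_\omega\zeta\,\bar z\,dx\,dt=(U^0,z^1)_{L^2}-(U^1,z^0)_{L^2}\qquad\text{for all free solutions }z .
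\end{equation}
Suppose that \eqref{Os} holds and $(U^0,U^1)\in\cH^{s+1}\times\cH^s$. Then the right side of \eqref{hum} is continuous for the norm $\|z\|_{L^2((0,T)\times\omega)}$, and the Riesz theorem provides $\zeta$.

Conversely, suppose that every such state admits a control. By \eqref{hum}, the data $(z^0,z^1)$ with $\|z\|_{L^2((0,T)\times\omega)}\le1$ form a weakly bounded subset of $\cH^{-s}\times\cH^{-s-1}$. The uniform boundedness principle then gives \eqref{Os}.
\end{proof}

\end{document}
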